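# Optimal Recovery of Item Response Curves from Uncoupled Abilities

Claude

*Autonomous unpublished manuscript*

## Abstract

*Nonparametric item response theory* asks for the monotone curves that link an examinee's ability to the probability of answering each test item correctly, when no ability is ever observed. These curves are not identifiable from a test of $n$ items. Douglas showed in 2001 that the ambiguity vanishes as $n\to\infty$, but its size and the optimal estimation rate have, to our knowledge, remained unknown. We determine both. Borrowing an idea from uncoupled regression, we read each response as a comparison with a hidden target of known distribution, and we rewrite local averages over ability as expectations of observable statistics. For curves of smoothness $s\ge1$, the ambiguity has exact order $n^{-s}$, although a total score locates an individual only to within $n^{-1/2}$. We also obtain the minimax uniform risk, up to constant factors, for every test length and every number of examinees.

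## 1 Introduction

In educational and psychological measurement, responses to a test are explained by a latent ability. Each item has a response curve, which gives the probability of a correct answer at each ability. Logistic and normal-ogive curves are the usual choices. Nonparametric item response theory [1, 2] drops these forms and keeps only monotonicity and smoothness. It is used both for describing items and for checking parametric models.

A finite test does not determine such curves. Douglas [3, 4] proved that they can be estimated consistently as the test grows, and that two models with the same response distribution become uniformly close. He [5] extended the latter result to a class that contains the common parametric models. These results leave open how far apart two indistinguishable models can be, and how many items and examinees a given accuracy requires.

The standard estimator [2] ranks the examinees by total score, assigns each the corresponding quantile of the ability distribution, and regresses the responses on these values. However, a total score has noise of order $n^{-1/2}$, which blurs the curves at that scale however many examinees there are.

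Xu, Honda, Niu and Sugiyama [6] met the same obstacle in *uncoupled regression*, where the marginal distribution of a target is known and individual targets are seen only through comparisons. They observed that a comparison weights an expectation by the distribution function of the hidden target. They therefore approximated the expectation they needed by a linear combination of observable ones, without imputing any target.

We apply this idea to item responses. The new difficulty is that each item contributes a different distribution function, and these functions are the unknowns. We overcome it with polynomials in the responses whose conditional means behave like kernels of width as small as $1/n$. They require only a rough pilot estimate of the curves.

Let $N$ be the number of examinees, and put

$$
m=\frac{N}{\log n},\qquad R=\frac{m}{n^{s+1/2}},\qquad
\Lambda=\min\Big\{n,\ m^{1/(2s+1)},\ \sqrt{n\log(e+R)}\Big\}. \tag{1}
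$$

We prove that, on interior intervals of ability, the minimax uniform risk has order $\min\{1,\Lambda^{-s}\}$. The largest distance between indistinguishable models has order $n^{-s}$.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 constructs the kernels. Section 5 gives the estimator and the matching lower bounds, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

The closest results are the consistency and asymptotic identifiability theorems in [3, 4, 5]. They rest on concentration of the total score and do not determine optimal rates. Like [5], we bound the slopes only on a subinterval of abilities. Cui and Xu [7] study identifiability of latent variable models with flexible latent distributions.

When all items are identical, the problem becomes the estimation of a binomial mixture, which goes back to Lord [8]. Tian, Kong and Valiant [9] and Vinayak et al. [10] found the Wasserstein rates $1/n$ and $(n\log N)^{-1/2}$ for the mixing distribution. Their analyses use the known binomial noise law. With unknown and distinct items, that law is unavailable, and products of responses no longer estimate powers of a single function. We show that the same two scales still govern the problem, for every item curve simultaneously.

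Our kernels play the role of deconvolution kernels in errors-in-variables regression [11], where the noise law is also assumed known. Moment matching is a standard source of lower bounds; see [9, 10], and [12, 13] for uncoupled and comparison data.

Work on seriation and permuted isotonic matrices [14, 15] estimates the success probabilities of individual examinees. That loss includes the error of locating each examinee, whereas ours concerns only the curves.

## 3 Problem Settings

We first define the model and the two quantities to be determined. We then express the responses as comparisons.

### 3.1 Nonparametric Item Response Problem

As is customary, we fix the ability scale by taking $\theta$ uniform on $[0,1]$. Given $\theta$, the responses $Y_1,\dots,Y_n\in\{0,1\}$ are independent with means $F_1(\theta),\dots,F_n(\theta)$. We call $F=(F_1,\dots,F_n)$ a model. We observe $N$ independent copies of $Y=(Y_1,\dots,Y_n)$.

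Fix $s\ge1$, $M\ge4$, a closed interval $J\subseteq[0,1]$, and a closed interval $J_0$ in the interior of $J$. Let $r=\lceil s\rceil-1$. The class $\mathcal F_n$ consists of the models in which every $F_j:[0,1]\to[0,1]$ is nondecreasing and satisfies

$$
\frac1M\le\frac{F_j(\theta)-F_j(t)}{\theta-t}\le M,\qquad
|F_j^{(r)}(\theta)-F_j^{(r)}(t)|\le M|\theta-t|^{s-r}
$$

for distinct $\theta,t\in J$. This class is convex. For $J\subset(0,1)$, any $s$ and suitable $M$, it contains the logistic and normal-ogive models with normal ability and item parameters in a compact nondegenerate set.

Write $\|F-G\|_I=\max_j\sup_{\theta\in I}|F_j(\theta)-G_j(\theta)|$. The *ambiguity* and the *minimax risk* are

$$
\mathrm{Amb}(n)=\sup\big\{\|F-G\|_{J_0}: F,G\in\mathcal F_n\text{ give the same law of }Y\big\},
$$

$$
\mathrm{Risk}(n,N)=\inf_{\hat F}\sup_{F\in\mathcal F_n}\mathbb E_F\|\hat F-F\|_{J_0}.
$$

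Constants $C$ may change from line to line. Unless indicated otherwise, they depend only on $s,M,J,J_0$.

Choose $\rho>0$ so that the closed $5\rho$-neighborhood of $J_0$ lies in $J$, and let $J_a$ be its closed $a\rho$-neighborhood. With $M_1=M/\rho$, monotonicity gives

$$
\frac1{M_1}\le\frac{F_j(\theta)-F_j(t)}{\theta-t}\le M_1\qquad(t\in J_4,\ \theta\in[0,1],\ \theta\ne t). \tag{2}
$$

### 3.2 Responses as Comparison Data

We may regard $F_j$ as the distribution function of a hidden threshold, possibly infinite. Then $Y_j$ records whether $\theta$ wins a comparison with that threshold. As in [6], the target has a known marginal distribution and is accessible only through comparisons.

Let $p=\lfloor n/4\rfloor$ and fix two disjoint *blocks* of $2p$ items. Every item lies outside at least one block. When a block $A$ is under discussion, a bar denotes the average over $A$.

To evaluate $F_i$ near $t$, for $i\notin A$, we would like to average $Y_i$ with the weight $k(\Omega(\bar F(\theta)-\bar F(t)))$, where $k$ is a kernel and $1/\Omega$ is its width. The naive approach substitutes $\bar Y$ for $\bar F(\theta)$. The resulting error exceeds the kernel width once $\Omega\gg\sqrt n$. We instead seek a statistic whose conditional mean is close to the desired weight.

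## 4 Curve Recovery by Kernel Approximation

This section constructs such statistics and shows that their expectations determine the curves to within $\Omega^{-s}$.

We start from the analogue of the comparison identity in [6, Lemma 1]. In item response theory it is the classical representation of manifest probabilities [16]. A polynomial is *multi-affine* if it has degree at most one in each variable.

**Lemma 1.** *For every multi-affine $T$, we have $\mathbb E_F T(Y)=\int_0^1T(F(\theta))\,d\theta$.*

Fix a smooth, real, even function $\chi$ supported in $[-1,1]$ such that $k(y)=\int\chi(v)e^{\mathrm ivy}dv$ is a probability density. A normalized self-convolution of an even bump function will do. The kernel $k$ is analytic, and it and its derivatives decay faster than every power. Its distribution function is

$$
h(y)=\frac12+\int\chi(v)\frac{\sin(vy)}v\,dv .
$$

Divide a block $A$ into $p$ pairs. For $x,c\in[0,1]^A$, let $a_l$ be the average and $b_l$ the product of the two coordinates of $x-c$ in pair $l$. With $\kappa=8M_1^4$, define

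$$
W_\omega(x)=\prod_{l=1}^p\Big(1+\mathrm i\frac{\omega}{p}a_l-\kappa\frac{\omega^2}{p^2}b_l\Big).
$$

This multi-affine polynomial is our substitute for $e^{\mathrm i\omega(\bar x-\bar c)}$. Without its last term, it would grow exponentially away from $c$. Monotonicity makes that term a damping term: if $x=F(\theta)$ and $c=F(t)$, then all coordinates of $x-c$ have the same sign, so $b_l\ge0$.

Substituting $W$ into the formulas for $k$ and $h$ gives the real multi-affine polynomials

$$
K_c(x)=\int\chi(v)W_{\Omega v}(x)\,dv,\qquad
H_c(x)=\frac12+\int\chi(v)\frac{\operatorname{Im}W_{\Omega v}(x)}v\,dv .
$$

The vector $c$ need not lie exactly on the curve $F$. We say that $x$ is *$\eta$-aligned* with $c$ if, for some real $\tau$,

$$
x_j-c_j=\alpha_j\tau+\eta_j,\qquad \alpha_j\in[1/M_1,M_1],\quad|\eta_j|\le\eta\qquad(j\in A).
$$

Throughout, we write

$$
\langle u\rangle=1+\Omega|u|,\qquad \varepsilon=\frac{1+\Omega\eta}{\sqrt p}.
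$$

**Lemma 2.** *There is a constant $z_0\in(0,1]$ such that the following hold for $1\le\Omega\le z_0p$, $x,c\in[0,1]^A$ and $y=\bar x-\bar c$.*

*(i) $|H_c(x)|+\langle y\rangle|K_c(x)|\le Ce^{C\Omega^2/n}$.*

*(ii) Let $E(x)$ be either $K_c(x)-k(\Omega y)$ or $H_c(x)-h(\Omega y)$. If $x$ is $\eta$-aligned with $c$ and $\varepsilon\le1$, then for every $a>0$,*

$$
|E(x)|+\Omega^{-1}\|\nabla E(x)\|_1\le C_a\,\varepsilon\,\langle y\rangle^{-a}.
$$

Appendix A.2 gives the proof. Part (ii) shows that an accuracy $\eta$ of order $n^{-1/2}$ suffices to take $\Omega$ proportional to $n$. Part (i) bounds the sampling cost of doing so.

We call $c\in[0,1]^A$ an *$\eta$-center for $F$ located at $t$* if

$$
t\in J_4,\qquad \bar c=\bar F(t),\qquad \max_{j\in A}|c_j-F_j(t)|\le\eta .
$$

To $c$ we attach a family of statistics and a discrepancy:

$$
\mathcal T_c=\{H_c,\ \Omega K_c\}\cup\{\Omega x_iK_c:i\notin A\},\qquad
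d_c(F,G)=\max_{T\in\mathcal T_c}|\mathbb E_FT(Y)-\mathbb E_GT(Y)| .
$$

The statistic $H_c$ recovers the location $t$, because the marginal distribution of $\theta$ is known. The other statistics recover the heights of the curves there.

**Lemma 3.** *There is a constant $\varepsilon_1>0$ with the following property. Let $1\le\Omega\le z_0p$ and $\varepsilon\le\varepsilon_1$. If $c$ is an $\eta$-center for both $F,G\in\mathcal F_n$, located at $t$ for $F$, then*

$$
|F_i(t)-G_i(t)|\le C\big(\Omega^{-1}+d_c(F,G)\big)\qquad(i\notin A).
$$

Lemma 3, proved in Appendix A.3, is enough for Lipschitz curves. For smoother curves we must bound the difference between the approximation errors of the two models. This difference is only a small fraction of the distance between the models, which leads to the following theorem.

**Theorem 1.** *There is a constant $\varepsilon_2>0$ with the following property. Let $F,G\in\mathcal F_n$, $1\le\Omega\le z_0p$ and $\varepsilon\le\varepsilon_2$. Suppose that, for each block and each $t\in J_1$, there is a vector $c$ such that:*

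- *$c$ is an $\eta$-center for both models;*
- *its location for $F$ is within $1/\Omega$ of $t$;*
- *$d_c(F,G)\le\Omega^{-s}$.*

*Then $\|F-G\|_{J_0}\le C\Omega^{-s}$.*

We prove this in Appendix A.4.

## 5 Minimax Estimation by Recentering

Theorem 1 requires centers close to the unknown curves. When $\Omega$ is at most a small multiple of $\sqrt n$, however, $\eta=1$ is allowed. We can therefore use the same statistics twice, first to find centers and then to reach the final resolution.

Split the examinees into two groups of size at least $\lfloor N/2\rfloor$. For one group and a finite set $\mathcal C$ of vectors, define

$$
\hat d(G)=\max_{c\in\mathcal C}\max_{T\in\mathcal T_c}\big|\hat{\mathbb E}\,T(Y)-\mathbb E_GT(Y)\big|,
$$

where $\hat{\mathbb E}$ is the sample mean. The estimator has two stages, with constants $c_1,c_2,C_0$ chosen in the proof.

1. Use the first group and the frequency $\Omega_0=c_1\min\{\sqrt n,m^{1/4}\}$. Let $\mathcal C$ contain, for both blocks, the constant vectors $(u,\dots,u)$ with $u\in\{0,1/n,\dots,1\}$. Let $\tilde F$ minimize $\hat d$ over $\mathcal F_n$.
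2. Use the second group and the frequency $\Omega=c_2\Lambda$. Let $\mathcal C$ contain, for both blocks, the vectors $(\tilde F_j(\tau))_{j\in A}$ with $\tau\in J_2\cap n^{-1}\mathbb Z$. Let $\hat F$ minimize $\hat d$ over the $G\in\mathcal F_n$ with $\|G-\tilde F\|_{J_3}\le\eta_0:=C_0/\Omega_0$.

Minimization is understood to within $1/N$. For measurability, it is carried out over a countable subset of $\mathcal F_n$ that is dense for the sum of the uniform norm on $J$ and the $L^1$ norm. When $\Lambda$ is below a constant, we output any fixed model.

**Theorem 2.** *For all $n\ge2$, $N\ge1$ and $F\in\mathcal F_n$,*

$$
\mathbb E_F\|\hat F-F\|_{J_0}\le C\min\{1,\Lambda^{-s}\}.
$$

*Moreover, $\mathrm{Amb}(n)\le Cn^{-s}$.*

The proof, in Appendix A.5, uses only that the responses lie in $[0,1]$ and are conditionally independent with means $F_j(\theta)$. It therefore also covers the mean curves of graded or bounded continuous items.

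The next theorem shows that neither bound can be improved.

**Theorem 3.** *For all $n\ge2$ and $N\ge1$,*

$$
\mathrm{Risk}(n,N)\ge C^{-1}\min\{1,\Lambda^{-s}\},\qquad \mathrm{Amb}(n)\ge C^{-1}n^{-s}.
$$

The impossibility example in [6, Theorem 3] uses a perturbation orthogonal to affine functions of the target's quantile. In Appendix A.6 we use a localized perturbation orthogonal to all polynomials of degree below $\Lambda$.

Together, Theorems 2 and 3 give $\mathrm{Amb}(n)\asymp n^{-s}$. For $m\ge1$, they give the following three regimes, with $m$ and $R$ as in (1).

| Regime | Order of $\mathrm{Risk}(n,N)$ |
|---|---|
| $R\le1$ | $(\log n/N)^{s/(2s+1)}$ |
| $1\le R\le e^n$ | $(n\log(e+R))^{-s/2}$ |
| $R\ge e^n$ | $n^{-s}$ |

The first line is the usual uniform rate for regression on observed abilities. It is attainable exactly when $n\gtrsim m^{2/(2s+1)}$. Beyond that point, additional examinees help only logarithmically. Once their number is exponential in $n$, the ambiguity of the test is all that remains.

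## 6 Conclusions

We determined the size of the nonidentifiability and the minimax uniform risk in the monotone nonparametric item response model. The method follows the approach of uncoupled regression, which rewrites expectations and does not impute hidden targets. Monotonicity makes this possible even though the distribution functions in the rewriting are unknown.

Our bounds concern interior intervals of a one-dimensional ability. The estimator uses the parameters of the class, and we make no claim about its computational cost. Adaptive and efficient procedures, and multidimensional abilities, remain to be studied.

## A Proofs

### A.1 Proof of Lemma 1

Conditional independence gives $\mathbb E[\prod_{j\in S}Y_j\mid\theta]=\prod_{j\in S}F_j(\theta)$ for every set $S$ of items. Take linear combinations and integrate over $\theta$. ∎

### A.2 Proof of Lemma 2

Put $w=\max_j|x_j-c_j|\le1$ and $\sigma=\Omega w/\sqrt p$. If $w=0$, both remainders and their gradients vanish, so assume $w>0$.

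The functions

$$
f_l(\zeta)=\log\Big(1+\mathrm i\zeta\frac{a_l}w-\kappa\zeta^2\frac{b_l}{w^2}\Big)-\mathrm i\zeta\frac{a_l}w
$$

are analytic and uniformly bounded for $|\zeta|\le1/(4\kappa)$. They satisfy

$$
f_l(\zeta)=\zeta^2\,\frac{a_l^2/2-\kappa b_l}{w^2}+O(|\zeta|^3). \tag{3}
$$

Take $z_0\le1/(16\kappa)$. Then

$$
W_{\Omega v}(x)=e^{\mathrm iv\Omega y}\beta(v),\qquad \beta=e^\Phi,\qquad \Phi(v)=\sum_lf_l(\Omega wv/p),
$$

and $|\Phi(v)|\le C\sigma^2$ for complex $|v|\le2$. The two remainders are

$$
\int\chi(v)(\beta(v)-1)e^{\mathrm iv\Omega y}dv,\qquad
\operatorname{Im}\int\chi(v)\frac{\beta(v)-1}v e^{\mathrm iv\Omega y}dv. \tag{4}
$$

Let $\|\cdot\|_{C^j}$ denote the norm on $[-1,1]$. Integration by parts gives

$$
\Big|\int\chi(v)\psi(v)e^{\mathrm iv\Omega y}dv\Big|\le C_j\|\psi\|_{C^j}\langle y\rangle^{-j}. \tag{5}
$$

Also, $\|\psi(v)/v\|_{C^j}\le C_j\|\psi\|_{C^{j+1}}$ whenever $\psi(0)=0$.

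**Part (i).** Cauchy's estimate gives $\|\beta\|_{C^1}\le Ce^{C\Omega^2/n}$. Apply (5) with $j=1$ to $K_c$, and with $j=0$ to the second remainder in (4).

**Part (ii).** Alignment implies

$$
b_l\ge\frac{\tau^2}{M_1^2}-2M_1|\tau|\eta-\eta^2\ge\frac{\tau^2}{2M_1^2}-C\eta^2,\qquad w^2\le2M_1^2\tau^2+2\eta^2 .
$$

Hence $\kappa b_l\ge2w^2-C\eta^2$. Decrease $z_0$ so that the error term in (3) is at most $|\zeta|^2/2$ for $|\zeta|\le z_0$. For real $|v|\le1$, we obtain

$$
\operatorname{Re}\Phi(v)\le-\sigma^2v^2+C\Omega^2\eta^2/p\le-\sigma^2v^2+C .
$$

Furthermore, $|\Phi'(v)|\le C\sigma^2|v|$, and $|\Phi^{(j)}(v)|\le C_jp(\Omega w/p)^j\le C_j\sigma^j$ for $j\ge2$. The chain rule therefore gives

$$
|\beta^{(j)}(v)|\le C_j\sigma^j(1+\sigma|v|)^je^{-\sigma^2v^2}\le C_j\sigma^j .
$$

Since $\beta(0)=1$, it follows that

$$
\|\beta-1\|_{C^j}\le C_j\sigma(1+\sigma)^j. \tag{6}
$$

Next, let $\partial$ be the derivative in $x$ along a vector of sup norm at most one. With $z=\Omega v/p$,

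$$
\partial\Phi=\sum_l\Big(\frac{\mathrm iz\,\partial a_l-\kappa z^2\partial b_l}{1+\mathrm iza_l-\kappa z^2b_l}-\mathrm iz\,\partial a_l\Big).
$$

Each summand is $O(|z|^2w)$, because $|\partial a_l|\le1$ and $|\partial b_l|\le2w$. Thus $|\partial\Phi|\le C\Omega^2w/p\le C\Omega\sigma$ for complex $|v|\le2$. Cauchy's estimate and the product rule give

$$
\|\partial\beta\|_{C^j}\le C_j\Omega\sigma(1+\sigma)^j. \tag{7}
$$

Differentiating (4) replaces $\beta-1$ by $\partial\beta+\mathrm iv\Omega(\partial y)(\beta-1)$, which also vanishes at $v=0$. Combining (5)–(7), we get

$$
|E(x)|+\Omega^{-1}\|\nabla E(x)\|_1\le C_j\sigma(1+\sigma)^{j+1}\langle y\rangle^{-j}.
$$

Finally, alignment gives $|y|\ge|\tau|/M_1-\eta$, so $w\le C(|y|+\eta)$. Consequently $\sigma\le C\varepsilon\langle y\rangle$. Since $\Omega|y|\le p$ and $\varepsilon\le1$, we also have $\sigma\le C\langle y\rangle^{1/2}$. The last display is therefore at most $C_j\varepsilon\langle y\rangle^{(3-j)/2}$. Choose $j\ge2a+3$. ∎

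### A.3 Proof of Lemma 3

By (2), $F(\theta)$ is $\eta$-aligned with $c$ for every $\theta$, and $|\bar F(\theta)-\bar c|\ge|\theta-t|/M_1$. Lemma 2 gives

$$
|H_c(F(\theta))-\mathbf 1\{\theta>t\}|+|K_c(F(\theta))|\le C\langle\theta-t\rangle^{-3}.
$$

By Lemma 1 and (2),

$$
|\mathbb E_FH_c-(1-t)|\le C/\Omega,\qquad
\big|\Omega\,\mathbb E_F[(Y_i-F_i(t))K_c]\big|\le C/\Omega. \tag{8}
$$

A change of variables on $[t-\rho,t+\rho]$ shows that, for small $\varepsilon_1$,

$$
\Omega\,\mathbb E_FK_c\ge\frac1M\int_{|u|\le\rho/M}k(u)\,du-C\varepsilon\ge\frac1C .
$$

The same estimates hold for $G$ at its location $t'$.

Write $d=d_c(F,G)$. The first estimate in (8) gives $|t-t'|\le d+C/\Omega$. By the second, the quantity $\Omega\,\mathbb E_G[(Y_i-F_i(t))K_c]$ is at most $2d+C/\Omega$ in absolute value. It also equals

$$
(G_i(t')-F_i(t))\,\Omega\,\mathbb E_GK_c+O(1/\Omega).
$$

Hence $|G_i(t')-F_i(t)|\le C(d+1/\Omega)$. The lemma follows from $|G_i(t)-G_i(t')|\le M|t-t'|$. ∎

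### A.4 Proof of Theorem 1

We may assume that $\Omega$ exceeds any given constant. Put $\delta_j=F_j-G_j$ and $D(\theta)=\max_j|\delta_j(\theta)|\le1$. Lemma 3, applied to both blocks, and the Lipschitz condition give

$$
D\le C/\Omega\quad\text{on }J_1. \tag{9}
$$

**Step 1: choosing a point.** Fix $t_0\in J_0$ and let $V=\sup_\theta D(\theta)\langle\theta-t_0\rangle^{-s}$. Choose $t_*$ at which this expression is at least $V/2$.

If $|t_*-t_0|\ge\rho/2$, then $D(t_0)\le V\le C\Omega^{-s}$, as required. Otherwise put $\Delta=D(t_*)$. Since $\langle u+u'\rangle\le\langle u\rangle\langle u'\rangle$,

$$
D(t_0)\le2\Delta,\qquad D(\theta)\le2\Delta\langle\theta-t_*\rangle^s\quad(\theta\in[0,1]).
$$

It remains to prove $\Delta\le C\Omega^{-s}$. Take an item $i$ with $|\delta_i(t_*)|=\Delta$ and a block $A$ not containing $i$.

Let $L\ge2$ be a large constant, to be chosen at the end. The constants $C$ below do not depend on $L$. For $l=0,\dots,r$, the hypothesis provides a center $c^l$ whose location $t_l$ for $F$ satisfies

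$$
|t_l-t_*-4lL/\Omega|\le1/\Omega .
$$

For large $\Omega$, the intervals $I_l=[t_l-L/\Omega,t_l+L/\Omega]$ lie in $J_1$. The bound on $D$ gives

$$
\Omega\int_0^1\frac{D(\theta)\,d\theta}{\langle\theta-t_l\rangle^{s+2}}\le CL^s\Delta,\qquad
\Omega\int_{[0,1]\setminus I_l}\frac{D(\theta)\,d\theta}{\langle\theta-t_l\rangle^{s+2}}\le\frac{C\Delta}L. \tag{10}
$$

For the second inequality, note that $\langle\theta-t_*\rangle\le C\langle\theta-t_l\rangle$ outside $I_l$.

**Step 2: from local averages to values.** Call $g_l$ a *weight at $t_l$* if

$$
0\le g_l(\theta)\le C\Omega\langle\theta-t_l\rangle^{-s-2},\qquad\int_0^1 g_l\ge1/C .
$$

Let $f$ be $\delta_i$ or $\bar\delta$. We claim that if $|\int fg_l|\le\xi$ for weights $g_0,\dots,g_r$, then for all $\theta\in[0,1]$,

$$
|f(\theta)|\le C\Big(\xi+\frac\Delta L+\frac{L^s}{\Omega^s}\Big)\Big(1+\frac{\Omega|\theta-t_*|}L\Big)^s. \tag{11}
$$

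Indeed, for large $L$, at least half of the mass of $g_l$ lies in $I_l$. By (10) and continuity, some $\theta_l\in I_l$ satisfies $|f(\theta_l)|\le C(\xi+\Delta/L)$. These $r+1$ points are at least $L/\Omega$ apart and lie within $CL/\Omega$ of $t_*$.

On $J$, the function $f$ differs from its degree-$r$ Taylor polynomial at $t_*$ by at most $C|\theta-t_*|^s$. Lagrange interpolation of that polynomial at the points $\theta_l$ proves (11) on $J$. Outside $J$, (11) follows from $|f|\le1$ and $|\theta-t_*|\ge\rho$.

**Step 3: the average curve.** For $\lambda\in[0,1]$, let $F^\lambda=G+\lambda(F-G)\in\mathcal F_n$. Fix $l$ and write $c=c^l$. By (2) and (9), every $F^\lambda(\theta)$ is $(\eta+C/\Omega)$-aligned with $c$, and

$$
\langle\bar F^\lambda(\theta)-\bar c\rangle\ge\langle\theta-t_l\rangle/C .
$$

For small $\varepsilon_2$, Lemma 2(ii) thus applies along the whole segment from $G(\theta)$ to $F(\theta)$, with $C\varepsilon$ in place of $\varepsilon$. Integrating the gradient along this segment, and using Lemma 1 and (10), gives

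$$
\mathbb E_FH_c-\mathbb E_GH_c=\int\bar\delta\,g_l+O(\varepsilon L^s\Delta),\qquad
g_l(\theta)=\Omega\int_0^1k\big(\Omega(\bar F^\lambda(\theta)-\bar c)\big)\,d\lambda .
$$

The function $g_l$ is a weight at $t_l$. Its upper bound follows from the decay of $k$. For its mass, note that $\Omega(\bar F^\lambda-\bar c)$ covers $[-1,1]$ on $J$ when $\Omega$ is large, with slope at most $M\Omega$.

Applying (11), we obtain

$$
|\bar\delta(\theta)|\le CZ\Big(1+\frac{\Omega|\theta-t_*|}L\Big)^s,\qquad
Z=\frac{L^s}{\Omega^s}+\Big(\frac1L+\varepsilon L^s\Big)\Delta. \tag{12}
$$

In particular, $|\bar\delta(\theta)|\le CZ\langle\theta-t_l\rangle^s$ for each $l$.

**Step 4: the individual curve.** Again fix $l$, write $c=c^l$, and put $b=G_i(t_l)$. Lemma 1 gives

$$
\begin{aligned}
\Omega(\mathbb E_F-\mathbb E_G)[(Y_i-b)K_c]
={}&\Omega\int\delta_i(\theta)K_c(F(\theta))\,d\theta\\
&+\Omega\int(G_i(\theta)-b)\big[K_c(F(\theta))-K_c(G(\theta))\big]d\theta .
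\end{aligned}
$$

The left side is at most $2\Omega^{-s}$ in absolute value. By Lemma 2 and (10), the first term on the right equals $\int\delta_i\tilde g_l+O(\varepsilon L^s\Delta)$, where $\tilde g_l=\Omega k(\Omega(\bar F-\bar c))$ is a weight at $t_l$.

For the second term, (2) gives $|G_i(\theta)-b|\le M_1|\theta-t_l|$. Integration along the segment gives

$$
|K_c(F(\theta))-K_c(G(\theta))|\le C\Omega\langle\theta-t_l\rangle^{-s-3}\big(|\bar\delta(\theta)|+\varepsilon D(\theta)\big).
$$

By (10) and (12), that term is at most $CZ$ in absolute value.

Thus $|\int\delta_i\tilde g_l|\le CZ$ for every $l$. Evaluating (11) at $t_*$ yields $\Delta\le CZ$. Choose $L$ so that $C/L\le1/4$, and then $\varepsilon_2$ so that $C\varepsilon_2L^s\le1/4$. We conclude that $\Delta\le2CL^s\Omega^{-s}$. ∎

### A.5 Proof of Theorem 2

The loss is at most one. We may therefore assume that $\Lambda$, and hence $n$ and $m$, exceed any given constant.

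**First stage.** Every $x\in[0,1]^A$ is $1$-aligned with every $c$, with $\tau=0$. The corresponding $\varepsilon=(1+\Omega_0)/\sqrt p$ can be made smaller than any given constant by the choice of $c_1\le1$.

By Lemma 2(i), $H_c$ and $K_c$ are bounded by a constant. There are $O(n^2)$ statistics. Hoeffding's inequality shows that, with probability at least $1-n^{-s}$,

$$
\hat d(F)\le C\Omega_0/\sqrt m\le C/\Omega_0 .
$$

On this event, $d_c(F,\tilde F)\le C/\Omega_0$ for all $c\in\mathcal C$.

Fix a block and $t\in J_3$. Some grid value $u$ equals $\bar F(t_1)$ with $|t_1-t|\le M/n\le\rho/2$. Then $c=(u,\dots,u)$ is a $1$-center for $F$. We check that it is also a $1$-center for $G=\tilde F$.

Let $t^+$ be the right endpoint of $J_4$, and suppose that $u>\bar G(t^+)$. Lemma 2(ii), the monotonicity of $h$, and (2) give

$$
\mathbb E_GH_c\le\int h\big(\Omega_0(\bar G(\theta)-\bar G(t^+))\big)d\theta+C\varepsilon\le1-t^++C/\Omega_0+C\varepsilon .
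$$

On the other hand, (8) gives $\mathbb E_FH_c\ge1-t_1-C/\Omega_0$, and $t^+-t_1\ge\rho/2$. For small $c_1$ and large $\Omega_0$, this contradicts the bound on $d_c$. The left endpoint is treated symmetrically, so $u\in\bar G(J_4)$.

Lemma 3 and the Lipschitz condition now give $\|\tilde F-F\|_{J_3}\le\eta_0/2$ for a suitable constant $C_0$. From here on, we condition on a first group for which this holds.

**Second-stage centers.** We may assume that $M\eta_0\le\rho/2$. Let $G\in\mathcal F_n$ satisfy $\|G-\tilde F\|_{J_3}\le\eta_0$. By the slope bounds, the vector indexed by $\tau$ is an $\eta$-center for $G$, with $\eta=(1+M^2)\eta_0$, located within $M\eta_0$ of $\tau$. This applies to both $F$ and $\hat F$.

For small $c_2$, consecutive locations for $F$ differ by at most $M^2/n\le1/\Omega$. The two extreme locations lie on either side of $J_1$. Thus every point of $J_1$ is within $1/\Omega$ of a location.

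Since $\Lambda\le n$ and $\Lambda\le\sqrt{n\log(e+m)}$,

$$
\varepsilon\le p^{-1/2}+Cc_2\Big(\frac\Lambda n+\frac{\Lambda}{\sqrt n\,m^{1/4}}\Big)\le p^{-1/2}+Cc_2 .
$$

Hence $\varepsilon\le\varepsilon_2$ and $\Omega\le z_0p$ for small $c_2$ and large $n$.

**Second-stage sampling error.** We have

$$
\langle\bar Y-\bar c\rangle^{-2}\le\langle\bar F(\theta)-\bar c\rangle^{-2}\,\langle\bar Y-\bar F(\theta)\rangle^2 .
$$

Given $\theta$, the last factor has mean at most $C(1+\Omega^2/n)$. By (2), the other factor on the right integrates to at most $C/\Omega$. Lemma 2(i) therefore shows that every second-stage statistic satisfies

$$
|T|\le C\Omega e^{C\Omega^2/n},\qquad \mathbb E_FT^2\le C\Omega e^{C\Omega^2/n}.
$$

Apply Bernstein's inequality and a union bound, noting that $\Omega\le m$. Since $F$ satisfies the second-stage constraint with room to spare, with probability at least $1-n^{-s}$,

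$$
\max_{c\in\mathcal C}d_c(F,\hat F)\le2\hat d(F)+1/N\le\xi:=Ce^{C\Omega^2/n}\sqrt{\Omega/m}.
$$

By (1),

$$
\Omega^{2s}\xi^2\le Cc_2^{2s+1}(e+R)^{Cc_2^2}\min\Big\{1,\frac{\log^{s+1/2}(e+R)}R\Big\}.
$$

For small $c_2$, the exponent $Cc_2^2$ is at most $1/2$ and the right side is at most one, uniformly in $R$. Theorem 1 then gives $\|\hat F-F\|_{J_0}\le C\Lambda^{-s}$. The two exceptional events contribute at most $2n^{-s}\le2\Lambda^{-s}$ to the expected loss.

**Ambiguity.** If $F$ and $G$ give the same law of $Y$, then $\hat F$ has the same distribution under both. Therefore

$$
\|F-G\|_{J_0}\le\mathbb E_F\|\hat F-F\|_{J_0}+\mathbb E_G\|\hat F-G\|_{J_0}.
$$

Take $N$ so large that $\Lambda=n$. ∎

### A.6 Proof of Theorem 3

We use two published results.

**(a) Bernstein–Durrmeyer eigenvalues [17].** Let $\theta$ be uniform on $[0,1]$ and $S\mid\theta\sim\mathrm{Bin}(n-1,\theta)$. The operator $g\mapsto\mathbb E[\mathbb E[g(\theta)\mid S]\mid\theta]$ has the shifted Legendre polynomials as eigenfunctions. The eigenvalue in degree $l$ is $\prod_{a=1}^l\frac{n-a}{n+a}$ for $l<n$, and zero for $l\ge n$. In particular, it is at most $e^{-l^2/n}$.

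**(b) Multiple hypotheses [18, Theorem 2.5].** Suppose that $n+1\ge3$ parameters are pairwise at distance at least $2\psi$, and that their data laws satisfy $\mathrm{KL}(P_i\|P_0)\le(\log n)/16$ for $i=1,\dots,n$. Then the minimax risk is at least an absolute positive constant times $\psi$.

**The perturbation.** Write $\theta=(1-\cos\varphi)/2$, and let $\varphi_0\in(0,\pi)$ correspond to a fixed $\theta_0\in J_0$. Put $q=2(r+1)$. For an integer $d\ge1$ and a small constant $\gamma>0$, define

$$
U(\varphi)=\frac1d\sum_{l=d+q+1}^{3d+q}\sin(l\varphi_0)\sin(l\varphi),\qquad
g(\theta)=\gamma d^{-s}\sin^q(\varphi)\,U(\varphi).
$$

We need three properties of $g$.

First, $g$ is orthogonal on $[0,1]$ to every polynomial $Q$ of degree below $d$. Indeed, $d\theta=\frac12\sin\varphi\,d\varphi$, and $\sin^{q+1}(\varphi)Q(\theta)$ is a sine polynomial of degree at most $d+q$.

Second,

$$
\int_0^1g^2\le2\gamma^2d^{-2s-1},\qquad g(\theta_0)\ge\tfrac12\gamma d^{-s}\sin^{q+2}\varphi_0 .
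$$

The first bound follows from orthogonality of the sines. For the second, group the $2d$ terms in consecutive pairs and use $|\sin\varphi_0|\le|\sin l\varphi_0|+|\sin(l+1)\varphi_0|$.

Third, $\|g^{(j)}\|_\infty\le C\gamma d^{j-s}$ for $j\le r+1$. To see this, use $\frac{d}{d\theta}=\frac2{\sin\varphi}\frac d{d\varphi}$. By induction, the $j$th derivative of $\sin^q(\varphi)U$ in $\theta$ has the form

$$
\sin^{q-2j}(\varphi)\sum_{a\le j}B_{j,a}(\varphi)U^{(a)}(\varphi),
$$

where the trigonometric polynomials $B_{j,a}$ do not depend on $d$. Moreover, $|U^{(a)}|\le Cd^a$. It follows that

$$
|g^{(r)}(\theta)-g^{(r)}(t)|\le C\gamma d^{r-s}\min\{1,d|\theta-t|\}\le C\gamma|\theta-t|^{s-r}.
$$

**The hypotheses.** Let $F^{[0]}$ have all curves equal to $1/4+\theta/2$. Obtain $F^{[i]}$ by adding $g$ to curve $i$. For small $\gamma$, we have $|g|\le1/8$ and $|g'|\le1/4$, and all these models belong to $\mathcal F_n$. Their pairwise distances are at least $g(\theta_0)$.

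Under $F^{[0]}$ and $F^{[i]}$, the responses $Y_{-i}$ to the other items have the same law. Given $Y_{-i}$, the two success probabilities of item $i$ differ by $\mathbb E[g(\theta)\mid Y_{-i}]$, and the one under $F^{[0]}$ lies in $[1/4,3/4]$. Bounding the Kullback–Leibler divergence by the chi-squared divergence gives

$$
\mathrm{KL}(P_i\|P_0)\le\tfrac{16}3N\,\mathbb E\big[\mathbb E[g(\theta)\mid Y_{-i}]^2\big].
$$

We can generate $Y_{-i}$ from $n-1$ Bernoulli$(\theta)$ variables by flipping each independently with probability $1/4$. The sum $S$ of these variables is sufficient for $\theta$. By Jensen's inequality, replacing $Y_{-i}$ by $S$ can only increase the last expectation. Fact (a) and the first two properties of $g$ yield

$$
\mathrm{KL}(P_i\|P_0)\le11\gamma^2(\log n)\,m\,d^{-2s-1}e^{-d^2/n}\,\mathbf 1\{d<n\}. \tag{13}
$$

Taking $d=n$ gives identical response laws, so $\mathrm{Amb}(n)\ge C^{-1}n^{-s}$.

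For the risk, take $d=\lceil\Lambda\rceil$ and consider the three terms in (1).

- If $\Lambda=n$, the right side of (13) is zero.
- If $\Lambda=m^{1/(2s+1)}$, then $md^{-2s-1}\le1$.
- If $\Lambda=\sqrt{n\log(e+R)}$, then $d\ge\sqrt n$ and $md^{-2s-1}e^{-d^2/n}\le R/(e+R)\le1$.

In every case, the divergence is at most $(\log n)/16$ for small $\gamma$. Fact (b) gives

$$
\mathrm{Risk}(n,N)\ge C^{-1}\lceil\Lambda\rceil^{-s}\ge C^{-1}2^{-s}\min\{1,\Lambda^{-s}\}.\qquad∎
$$
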